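# How Many Pseudo-Labels Must an Incremental Semi-Supervised Support Vector Machine Change?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An incremental Semi-Supervised Support Vector Machine (S³VM) restores a local minimum whenever a sample arrives. In doing so, it revises the pseudo-labels of old unlabeled samples. These revisions have been counted in experiments, but it appears that nobody has asked how many are unavoidable. We answer this question for the linear S³VM with $n$ samples in dimension $d$, up to factors polynomial in $d$ and $\log n$. For arbitrary points, the answer is $n$ revisions per insertion, even in random order. For noisy points in adversarial order, it is $\sqrt n$. For noisy points in random order, including i.i.d. data, a new algorithm keeps an exact local minimum of nearly optimal value with only $\mathrm{poly}(d,\log n)$ amortized revisions. This bound assumes neither uniqueness nor curvature of the population minimum. On such data, keeping a *global* minimum can force $\Omega(\sqrt n/\log^2 n)$ revisions per insertion. The key step shows that sampling noise surrounds a minimizer with barriers at every scale.

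**KEYWORDS:** Semi-Supervised Support Vector Machine, incremental learning, local minimum, recourse, smoothed analysis

## 1 INTRODUCTION

A semi-supervised classifier assigns labels to data that nobody has annotated. As more data arrive, some of these labels must be withdrawn, and whatever was computed from them must be redone. We study this cost for S³VM.

Consider samples $(x_i,y_i)$ with $x_i\in\mathbb R^d$ and *type* $y_i\in\{+1,-1,0\}$, where $0$ means unlabeled. Write $\theta=(w,b)$, $\tilde x=(x,1)$ and $f_\theta(x)=\langle\theta,\tilde x\rangle$. For fixed $C,C^*>0$, the objective after $t$ samples is

$$F_t(\theta)=\tfrac12\|w\|^2+\sum_{i\le t}\ell_i(\theta),\qquad 
\ell_i(\theta)=\begin{cases}C\,(1-y_if_\theta(x_i))_+ & y_i=\pm1,\\ C^*(1-|f_\theta(x_i)|)_+ & y_i=0.\end{cases}\tag{1}$$

Batch solvers for (1) include the concave-convex procedure [6] and annealing, whose path of local minima can jump [12]. Gu et al. [8] extended incremental SVM learning [4] to (1), and Yu et al. [16] added a balancing constraint. The algorithm IL-S³VM of [8] stores the pseudo-labels in a vector $\mu$ and repairs the KKT conditions whenever an entry changes. Its experiments report this count as *Changing-μ*. All reported averages are below 100, with up to 40,000 samples, but the accompanying convergence analysis gives no bound on the count.

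This suggests a question that does not depend on the solver: **how many pseudo-labels must change if the learner is to remain at a local minimum?**

The closest theory falls into three groups.

- *Stability of global minimizers.* Caponnetto and Rakhlin [3] prove stability under $o(\sqrt n)$ changes to the sample. For finite classes with tied risk minimizers, Rubinstein and Simma [13] show that one replacement changes the empirical minimizer with probability of order $n^{-1/2}$. This rate corresponds to $\sqrt n$ changed predictions per update.
- *Empirical landscapes.* Mei et al. [10] match empirical and population critical points for smooth losses under nondegeneracy assumptions. Wang et al. [15] show that nonsmooth losses can acquire additional local minima through sampling.
- *Online algorithms with recourse.* Work such as consistent clustering [9] limits changes by allowing approximate solutions. In our problem, each output must be an exact local minimum.

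**Contributions.** The table lists our bounds on amortized pseudo-label changes per insertion.

| Stream | Solution kept | Upper bound | Lower bound |
|---|---|---|---|
| Arbitrary points, random order | local minimum | $2n$ (trivial) | $\Omega(n)$, $d=4$ |
| Noisy points, adversarial order | local minimum | $\sqrt n\,\mathrm{poly}(d,\log n)$ | $\Omega(\sqrt n)$, $d=1$ |
| Noisy points, random order or i.i.d. | local minimum | $\mathrm{poly}(d,\log n)$ | |
| Noisy points, i.i.d. | global minimum | | $\Omega(\sqrt n/\log^2n)$, $d=1$ |

1. One algorithm attains both nontrivial upper bounds (Theorem 5). In random order it goes below the $\sqrt n$ barrier for global minimizers.
2. The lower bounds (Theorems 6–8) hold even for learners that know the whole stream. Those for local minima apply to any solver that returns local minima, which is the stated guarantee of IL-S³VM.

**Organization.** Section 2 sets up the problem. Section 3 describes the algorithm, and Section 4 analyzes it. Section 5 proves the lower bounds, and Section 6 concludes.

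## 2 PSEUDO-LABEL FLIPS OF S³VM

We define the cost and the data model, and then locate the minimizers of (1).

### 2.1 Flips and Smooth Streams

The learner starts with $n$ samples and receives $n$ more, one at a time.

**Definition 1.** *For local minimizers $\theta_t$ of $F_t$, $n\le t\le 2n$, let*

$$\mathrm{Flip}=\frac1n\sum_{t=n}^{2n-1}\#\{i\le t:\ y_i=0,\ \operatorname{sgn}f_{\theta_t}(x_i)\ne\operatorname{sgn}f_{\theta_{t+1}}(x_i)\}.$$

By Eq. (5) of [8], each flip changes an entry of $\mu$. Thus Flip is a lower bound on the average *Changing-μ*.

**Definition 2.** *A stream is $\varphi$-smooth if the following hold.*

- *The types are fixed in advance, and each type occurs at least $n/\varphi$ times among the first $n$ samples.*
- *The $x_i$ are independent. The density of $x_i$ is within a factor $\varphi$ of that of $N(\bar x_i,I)$, for some $\|\bar x_i\|\le\varphi$.*

*A shuffled smooth stream is a uniformly random permutation of a smooth stream.*

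**Remark 1.** As in smoothed analysis [14], an adversary may choose bounded points, their types and their order before Gaussian noise is added. An i.i.d. stream of such points, with all three types having positive probability, is a mixture of shuffled smooth streams up to an exponentially unlikely event. The population objective may have tied minima or flat valleys.

In Sections 2–4, the letters $c,K$ denote positive constants. They depend only on $C,C^*,\varphi$ and an accuracy $\eta>0$, and never on $d$. Put

$$\Lambda=d\lceil\ln n\rceil,\qquad k=\Lambda^3,\qquad m=k^2,\qquad L=\Lambda^{34}.$$

We assume that $n\ge L^{54}$ and that $n$ exceeds a large constant. Otherwise, outputting global minimizers already satisfies Theorem 5, since $\mathrm{Flip}\le2n$.

**Theorem 1.** *With probability $1-O(n^{-2})$, a smooth stream has the following properties.*

*(a) $\|\tilde x_i\|\le\Lambda$ for all $i$.*

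*(b) $\sum_i f_\theta(x_i)^2\le Kn\|\theta\|^2$ for all $\theta$. Hence the sum of any $\tau$ losses is $K\sqrt{\tau n}$-Lipschitz.*

*(c) For all $t,y,\theta$, the sum $\sum_{i\le t,\,y_i=y}(f_\theta(x_i))_+$ is within $n^{2/3}\|\theta\|$ of its mean.*

*Proof.* Gaussian norm concentration gives $\Pr(\|\tilde x_i\|>\Lambda)\le n^{-4}$. For unit $\theta$, each $f_\theta(x_i)$ is $K$-subgaussian. Bernstein's inequality on a $1/4$-net of the sphere gives the first claim of (b), and Cauchy–Schwarz gives the second. Hoeffding's inequality gives (c) on a $1/n$-net, which has $e^{O(\Lambda)}$ points. Part (b) and homogeneity extend it to all $\theta$. ∎

### 2.2 Location of the Minimizers

This subsection assumes (a)–(c) and $n\le t\le2n$. Since (1) has no balancing constraint, the constant classifiers $(0,\pm1)$ need separate treatment.

**Theorem 2.** *There is a constant $\gamma\in(0,\eta]$ such that, for $y=\pm1$, if $F_t(0,y)<\min F_t+\gamma n$, then $(0,y)$ is a local minimizer.*

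*Proof.* By symmetry take $y=1$. Let $C_i\in\{C,C^*\}$ be the weight of sample $i$. For a unit vector $v=(u,\beta)$ and $\lambda\ge0$, put $\theta=(w,b)=(0,1)+\lambda v$. The identities

$$(1+z)_+=1+z+(-1-z)_+,\qquad (1-|z|)_+=(1-z)_+-2(-z)_++(-1-z)_+$$

give $F_t(\theta)-F_t(0,1)=\frac12\|w\|^2+\lambda D(v)+\Gamma(\theta)$, where

$$D(v)=C\sum_{y_i=-1}f_v(x_i)+\sum_{y_i\neq-1}C_i(-f_v(x_i))_+,$$

$$\Gamma(\theta)=\sum_{y_i\ne1}C_i(-1-f_\theta(x_i))_+-2C^*\sum_{y_i=0}(-f_\theta(x_i))_+ .$$

The function $\Gamma$ vanishes near $(0,1)$. So if $(0,1)$ is not a local minimizer, some $v$ has $D(v)<0$. It then suffices to find $\lambda\le2$ with $\Gamma(\theta)\le-cn$. Let $s=\lambda\|u\|$ and $Z\sim N(0,1)$. By (c),

$$\Gamma(\theta)\le Kn\,\mathbb E(sZ+s\varphi-1-b)_+-cn\,\mathbb E(sZ-s\varphi-b)_++Kn^{2/3}.\tag{2}$$

Suppose first that $\|u\|\le\varepsilon_0$, a small constant. From $D(v)<0$ and (b) we get $\beta\le K\varepsilon_0$. Since $v$ is a unit vector, $\beta\le-3/4$. Take $\lambda=3/(2|\beta|)$, so that $b=-1/2$. As $\varepsilon_0\to0$, the two expectations in (2) tend to $0$ and $1/2$. This settles the first case.

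Now suppose that $\|u\|>\varepsilon_0$, and take $\lambda$ to be a small constant. With $G(z)=\mathbb E(Z-z)_+$, the two expectations are $sG(z+h)$ and $sG(z)$, where $z=b/s+\varphi$ and $h=1/s-2\varphi$. Since $G(z+h)\le e^{-h^2/2}G(z)$ for $z,h\ge0$, the first term of (2) is at most half the second in magnitude. Finally, $sG(z)\ge c$ because $s\ge\lambda\varepsilon_0$. ∎

Define the gap $g_t=\min_{y=\pm1}F_t(0,y)-\min F_t$.

**Corollary 1.** *For a constant $K_0\ge1$, every global minimizer of $F_t$ has $\|\theta\|\le K_0$. If $g_t\ge\gamma n/4$, it also has $\|w\|\ge1/K_0$.*

*Proof.* If $b\ge0$, then $\mathbb E(f_\theta(x_i))_+\ge(\|w\|+b)\Pr(\langle w,x_i\rangle\ge\|w\|)\ge c\|\theta\|$. Applying (c) to the negative samples gives $F_t(\theta)\ge cn\|\theta\|$. The positive samples give the same bound when $b<0$. Comparison with $F_t(0)\le Kn$ proves the first claim.

The function $F_t(0,\cdot)$ is concave on $[-1,1]$ and increases away from that interval, so its minimum is at $\pm1$. By (b), a global minimizer therefore satisfies $g_t\le F_t(0,b)-F_t(w,b)\le Kn\|w\|$. ∎

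## 3 NEW INCREMENTAL LEARNING ALGORITHM

This section explains the idea of our nested-wells algorithm, NW-S³VM, states it, and compares it with path following.

### 3.1 Principle of NW-S³VM

Ignore factors polynomial in $\Lambda$. About $nr$ labeled samples have a hinge kink inside a parameter ball of radius $r$. Their random positions make the slope of $F_t$ fluctuate by $\sqrt{nr}$. We will show that this produces a well of depth $r\sqrt{nr}$, even where the population objective is flat. The picture is borrowed from the pinning of a magnetic domain wall by a Brownian force [1].

The next $\tau$ samples tilt the objective by $\tau$ in adversarial order and by $\sqrt\tau$ in random order. The well therefore lasts for $\sqrt{nr}$ or $nr$ insertions, respectively. Replacing it inside a well of twice the radius flips about $nr$ labels. We keep one well at every dyadic scale and replace it only when it becomes shallow.

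### 3.2 NW-S³VM Algorithm

**Definition 3.** *The depth of a compact convex set $B$ is $\mathrm{dep}_t(B)=\min_{\partial B}F_t-\min_BF_t$.*

If the depth is positive, every minimizer over $B$ is interior. It is therefore an exact local minimizer of $F_t$. Define

$$r_j=2^{-j}/L,\qquad \delta_j=L^{-7}r_j\sqrt{nr_j},\qquad \rho_{j,i}=(1+i/m)\,r_j/4\quad(1\le i\le m).$$

Let $J$ be the largest index with $nr_J\ge L^{52}$. A *grid point* is an element of $n^{-1}\mathbb Z^{d+1}$. The algorithm keeps wells $B_0\supset\dots\supset B_J$, built by two operations.

**Root.** Find a global minimizer and its nearest grid point $q$. Let $B_0$ be the closed ball $\mathrm{Ball}(q,r_0)$.

**Refine($j$).** Find a minimizer over $B_j$ and its nearest grid point $q$. For $j=0$, use those found by Root. Among the slices

$$S_i=\{\theta\in B_j:\|\theta-q\|=\rho_{j,i}\},\qquad 1\le i\le m,\tag{3}$$

choose one that maximizes $\min_{S_i}F_t$, with $\min\emptyset=+\infty$. Set $B_{j+1}=B_j\cap\mathrm{Ball}(q,\rho_{j,i})$.

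Thus each $B_j$ lies in a ball of radius $r_j$ around a grid point.

Split the times $n,\dots,2n$ into $O(1)$ *epochs* of length at most $\varepsilon n$. By Theorem 1(b), we can choose the constant $\varepsilon$ so that, for $t\le t'$ in one epoch,

$$0\le F_{t'}(\theta)-F_t(\theta)\le\gamma n/4\qquad\text{whenever }\|\theta\|\le K_0.\tag{4}$$

**Algorithm 1: NW-S³VM (one epoch)**

1. If $g_t\le\gamma n/2$ at the start of the epoch, select the better constant classifier and output it throughout the epoch.
2. Otherwise, run Root and Refine($0$), …, Refine($J-1$). Then, at each time $t$ of the epoch:
   - Find the least $j\ge1$ with $\mathrm{dep}_t(B_j)<\delta_j/2$, if there is one. We say that *level $j$ fails*.
   - If level $j$ fails, run Refine($j-1$), …, Refine($J-1$), preceded by Root when $j=1$.
   - Output a minimizer of $F_t$ over $B_J$.

If the selected point is not a local minimizer, output a global minimizer instead. The analysis shows that this is needed with probability at most $1/n$.

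### 3.3 Differences from Existing Algorithms

Path following [4, 8] reacts to each violated KKT condition. NW-S³VM monitors the depths of its wells, which serve as certificates in the manner of kinetic data structures [2]. It calls exact nonconvex minimization, so our upper bounds concern label changes and not running time.

## 4 ANALYSIS AND DISCUSSION

We show that deep wells exist at all scales, and then bound how often they are rebuilt.

### 4.1 Existence of Deep Wells

The first result says that many minima of a random function rarely tie. Its Gaussian step is Nazarov's normal-cone argument [11], which Fang et al. [7] extended to faces of higher codimension. Its second step is a multiplicative form of Lindeberg replacement with soft maxima [5].

**Theorem 3.** *Let $1\le k\le m\le L$, with $L$ above an absolute constant. Let $T$ be a disjoint union of nonempty sets $T_1,\dots,T_m$ with $\ln|T|\le L$. Let*

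$$Z=z_0+N^{-1/2}(\xi_1+\dots+\xi_N),\qquad N\ge L^{52},$$

*where $z_0\in\mathbb R^T$ is fixed and the $\xi_p\in[-1,1]^T$ are independent and centered. Suppose that every choice of one point from each $T_i$ contains $k$ points at which the covariance matrix of $Z$ has least eigenvalue at least $1/L$. Then $M_i=\min_{T_i}Z$ satisfy*

$$\Pr\big(\max_i|M_i|\le L^{-7}\big)\le e^{-k}.$$

*Proof.* **Gaussian step.** First replace $Z$ by a Gaussian vector with the same mean and covariance. Write it as $z_0(\theta)+\langle v_\theta,g\rangle$, with $g$ standard Gaussian and $\|v_\theta\|\le1$. Break ties between minimizers in a fixed order.

Fix a set $I$ of $k$ indices. Let $\Omega_I$ be the event that all $|\langle v_\theta,g\rangle|\le L$ and that the tuple $\sigma=(\theta_i)_{i\in I}$ of minimizers satisfies the eigenvalue bound. For such a tuple, let $V_\sigma\ge L^{-k/2}$ be the square root of the Gram determinant of the $v_{\theta_i}$.

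For $s\in\mathbb R^I$, let $A_\sigma$ be the part of $\Omega_I$ with minimizers $\sigma$ and $(M_i)_{i\in I}=s$. It lies in an affine subspace of codimension $k$ orthogonal to the $v_{\theta_i}$. Let $a_\sigma$ be the surface integral of the Gaussian density over it. Restricted to $\Omega_I$, the density of $(M_i)_{i\in I}$ at $s$ is $\sum_\sigma a_\sigma/V_\sigma$.

Consider the points

$$g-\sum_{i\in I}t_iv_{\theta_i},\qquad g\in A_\sigma,\quad 0\le t_i\le L^{-2}.$$

The projection of such a point onto the polyhedron $\{M_i\ge s_i\text{ for all }i\in I\}$ is $g$. Hence different tuples $\sigma$ give disjoint sets. The displacement has norm at most $1$, and its inner product with $g$ is at most $1$ in absolute value. So the set for $\sigma$ has Gaussian measure at least $e^{-2}L^{-2k}V_\sigma a_\sigma$.

It follows that $\sum_\sigma V_\sigma a_\sigma\le e^2L^{2k}$, so the density is at most $e^2L^{3k}$. Summing over at most $L^k$ sets $I$ gives

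$$\Pr\big(\max_i|M_i|\le L^{-5}\big)\le e^2(2/L)^k+2e^{L-L^2/2}\le9(2/L)^k.\tag{5}$$

**Replacement step.** With $\beta=L^8$, define functions of $z\in\mathbb R^T$ by

$$\tilde M_i=-\frac1\beta\ln\sum_{\theta\in T_i}e^{-\beta z(\theta)},\qquad S=\frac1\beta\ln\sum_i\big(e^{\beta\tilde M_i}+e^{-\beta\tilde M_i}\big),\qquad\Psi=e^{-L^7S}.$$

The function $S$ is $1$-Lipschitz in $\|\cdot\|_\infty$ and is within $2L^{-7}$ of $\max_i|M_i|$. The first three derivatives of log-sum-exp are bounded by absolute constants in this norm. Therefore

$$|\nabla^3\Psi(z)[h,h,h]|\le O(\beta^3)\|h\|_\infty^3\Psi(z),\qquad |\ln\Psi(z+h)-\ln\Psi(z)|\le L^7\|h\|_\infty.$$

Let $h$ be $\xi_p/\sqrt N$ or a centered Gaussian vector with the same covariance. In both cases $\|h\|_\infty$ has subgaussian norm $O(\sqrt{L/N})$. By Taylor's formula, the two values of $\mathbb E\Psi(z+h)$ differ by $O(\beta^3(L/N)^{3/2})\Psi(z)$. Both are at least $\Psi(z)/2$.

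Replacing all $N$ summands thus changes $\mathbb E\Psi$ by a factor at most $\exp(O(L^{25.5}/\sqrt N))\le2$. By (5), the probability in the theorem is at most

$$e^3\,\mathbb E\Psi(Z)\le2e^5\big(9(2/L)^k+e^{-L^2}\big)\le e^{-k}.\qquad∎$$

We now apply this to S³VM. Let $\Theta=\{\theta:\|\theta\|\le2K_0,\ \|w\|\ge1/(2K_0)\}$. Call a ball *admissible* if its center is a grid point in $\Theta$ and its radius is $r_0$ or some $\rho_{j,i}$ with $j<J$. The algorithm chooses its wells from the data, so we need a statement covering all possible wells.

**Theorem 4.** *With probability $1-O(n^{-2})$, a smooth stream has the following property. Take any $t\in[n,2n]$, any $j<J$, any grid point $q\in\Theta$, and any intersection $B_j$ of at most $J+1$ admissible balls. If all slices (3) are nonempty, then two of the values $\min_{S_i}F_t$ differ by more than $\delta_j$.*

*Proof.* Fix $t,j,q,B_j$ and a number $a$, and write $r=r_j$. Choose $n^{-4}$-nets $T_i\subset S_i$ whose union $T$ has $\ln|T|\le K\Lambda$.

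**Step 1: isolating the noise.** For $y=\pm1$, let

$$X_y=\{x:\|\tilde x\|\le\Lambda,\ |f_q(x)-y|\le3\Lambda r\}.$$

Call a labeled sample $p\le t$ *active* if $x_p\in X_{y_p}$. Since $q\in\Theta$, this has probability between $c\Lambda r$ and $K\Lambda r$. By Chernoff's bound, except with probability $e^{-k}$, each class has at least $cn\Lambda r$ active samples and their total number is $N\le Kn\Lambda r$. In particular, $N\ge nr\ge L^{52}$.

Condition on such a set of active indices and on all other samples. The active samples remain independent. Their losses on $T$ lie in $[0,U]$, where $U=4C\Lambda r$. Hence $Z=(F_t-a)/(U\sqrt N)$ has the form required by Theorem 3.

**Step 2: finding separated kinks.** Choose any $\theta_i\in T_i$. These $m=k^2$ points are pairwise at least $r/(4m)$ apart. The kink of the class-$y$ loss, as a function of $x$, is the hyperplane with normalized coefficients $H_y(\theta)=(w,b-y)/\|w\|$.

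The last coordinates of $H_{-1}$ and $H_{+1}$ differ by $2/\|w\|$. Near $\Theta$, it follows that $\theta$ is a $K$-Lipschitz function of the pair $(H_{+1},H_{-1})$.

Put $h=cr/m$ with $c$ small. For each $y$, take a maximal $h$-separated subset of the $H_y(\theta_i)$. If both subsets had fewer than $k$ elements, two of the $\theta_i$ would share both nearest representatives. They would then be within $Kh<r/(4m)$, a contradiction. So for some $y$ there is a set $I$ of $k$ indices whose vectors $H_y(\theta_i)=(u_i,\beta_i)$ are $h$-separated. Let $\Pi_i$ be the corresponding hyperplanes.

**Step 3: bounding the variance.** For a unit vector $\alpha\in\mathbb R^I$, put

$$G(x)=C\sum_{l\in I}\alpha_l(1-yf_{\theta_l}(x))_+,$$

and choose $i\in I$ with $\alpha_i^2\ge1/k$. Consider an active sample of class $y$ with center $\bar x$. Let $z$ be the orthogonal projection of an $N(\bar x,I)$ vector onto $\Pi_i$.

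For $l\ne i$, the signed distance from $z$ to $\Pi_l$ is Gaussian, possibly degenerate. Writing $s=\|u_l-u_i\|\le Kr$, its standard deviation is at least $s/2$ and its mean is $\beta_l-\beta_i+O(s)$. Its second moment is therefore at least $ch^2$. Hence it lies in $[-\omega,\omega]$ with probability at most $K\omega/h$.

Take $\omega=ch/k$ with $c$ small. With probability at least $1/2$, the point $z$ is farther than $\omega$ from every other $\Pi_l$ and has $\|\tilde z\|\le\Lambda-1$. The segment $\{z+\lambda u_i:|\lambda|\le\omega\}$ then lies in $X_y$. On it, $G$ equals an affine function plus $C\alpha_i\|w_i\|(-y\lambda)_+$. Its squared $L^2$ distance from every constant is thus at least $c\omega^3/k$.

The Gaussian coordinate along $u_i$ is independent of $z$ and has density at least $c$ on this segment. The sample density is at least $1/\varphi$ times the Gaussian density. Dividing by $\Pr(X_y)\le K\Lambda r$ gives

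$$\frac{\mathrm{Var}(G\mid X_y)}{U^2}\ge\frac{c\,\omega^3}{k\Lambda^3r^3}\ge\frac{c}{m^3k^4\Lambda^3}=c\Lambda^{-33}.$$

A constant fraction of the active samples have class $y$. Hence $\mathrm{Var}\sum_{l\in I}\alpha_lZ(\theta_l)\ge1/L$, and Theorem 3 applies.

**Step 4: union bound.** We have $L^{-7}U\sqrt N\ge3\delta_j$. So all the values $\min_{T_i}F_t$ are within $3\delta_j$ of $a$ with probability at most $2e^{-k}$.

Under Theorem 1(b), $F_t$ is $Kn$-Lipschitz and at most $Kn$ near $\Theta$. Also $\delta_j\ge1/n$. If the slice minima differ by at most $\delta_j$, the net minima are therefore within $3\delta_j$ of some multiple $a\in[0,Kn]$ of $\delta_j$.

There are $e^{O(\Lambda)}$ admissible balls, and $J=O(\ln n)$. Thus there are at most $e^{K\Lambda^2}$ choices of $(t,j,q,B_j,a)$. Since $k=\Lambda^3$, the union bound finishes the proof. ∎

**Corollary 2.** *On the events of Theorems 1 and 4, every well $B_j$ with $j\ge1$ has depth at least $\delta_j$ when it is built.*

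*Proof.* By (4), an epoch that uses wells has $g_t\ge\gamma n/4$ throughout. Corollary 1 then shows that all balls used are admissible.

In Refine($j$), the minimizer over $B_j$ is within $r_j/4$ of $q$, so it belongs to $B_{j+1}$. By Theorem 4, the chosen slice is empty or lies more than $\delta_j$ above this minimum. For $j=0$, that slice is the whole boundary of $B_1$. For $j\ge1$, the rest of the boundary lies in $\partial B_j$. The well $B_j$ has either passed the depth test or just been built, so by induction its depth is at least $\delta_j/2\ge\delta_{j+1}$. ∎

### 4.2 Amortized Number of Flips

**Theorem 5.** *Fix $C,C^*,\varphi$ and $\eta>0$. NW-S³VM always outputs exact local minimizers. On a smooth or shuffled smooth stream, with probability at least $1-1/n$, they satisfy $F_t(\theta_t)\le\min F_t+\eta n$ for all $t$, and*

$$\mathrm{Flip}\le\begin{cases}KL^{54}\sqrt n&\text{on a smooth stream},\\ KL^{54}&\text{on a shuffled smooth stream}.\end{cases}$$

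*Here $L^{54}=\mathrm{poly}(d,\log n)$. The bounds on Flip also hold in expectation.*

*Proof.* For all but an exponentially small fraction of permutations, a shuffled stream is $3\varphi$-smooth given the permutation. We use the constants for $3\varphi$ and assume the events of Theorems 1 and 4.

**Correctness.** By (4), a selected constant classifier stays within $3\gamma n/4$ of the optimum. Theorem 2 makes it a local minimizer. In the other epochs, Corollary 2 and the depth test ensure that $B_J$ has positive depth at every output. The output is within $2/L$ of the global minimizer found by the last Root. Its excess objective is at most $\gamma n/4+Kn/L\le\eta n$, by (4) and Theorem 1(b).

**Cost of a step.** A move within $\mathrm{Ball}(q,r_j)$ can flip only samples with $|f_q(x_i)|\le\Lambda r_j$. By Chernoff's bound, with probability $1-O(n^{-2})$ there are at most $Kn\Lambda r_j$ such samples, simultaneously for all $j\le J$ and all grid points $q\in\Theta$.

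A step without failure stays in $B_J$ and costs at most $L^{53}$. A failure of level $j\ge2$ stays in $B_{j-1}$ and costs at most $4Lnr_j$. A failure of level $1$ costs at most $2n=4Lnr_1$. The starts of epochs cost $O(n)$ in total.

Suppose that level $j$ cannot fail until $\tau_j$ insertions after its well is built. It then fails at most $n/\tau_j$ times, and

$$\mathrm{Flip}\le K+L^{53}+\sum_{j=1}^J\frac{4Lnr_j}{\tau_j}.\tag{6}$$

Adding a $G$-Lipschitz function reduces the depth of $B_j$ by at most $2Gr_j$. Multiplying the objective by a number at least $1$ does not reduce it.

**Adversarial order.** By Theorem 1(a), $F_{s+\tau}-F_s$ is $K\Lambda\tau$-Lipschitz. Losing depth $\delta_j/2$ therefore takes at least $\tau_j=L^{-8}\sqrt{nr_j}$ insertions. The sum in (6) is at most $KL^9\sqrt n$.

**Random order.** Condition on the unordered samples, and let $\bar\ell$ be the average of all $2n$ losses. Their kinks divide parameter space into at most $(6n+1)^{d+1}=e^{O(\Lambda)}$ open cells. On each cell, all gradients are constant and have norm at most $K\Lambda$.

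Apply Hoeffding's inequality for sampling without replacement to each cell, coordinate and time interval. With probability $1-O(n^{-2})$, the sum of $\ell_i-\bar\ell$ over every interval of length $\tau$ is $K\Lambda^2\sqrt\tau$-Lipschitz. For $n\le s<s+\tau\le2n$,

$$F_{s+\tau}-\Big(1+\frac\tau s\Big)F_s=\sum_{s<i\le s+\tau}(\ell_i-\bar\ell)-\frac\tau s\sum_{i\le s}(\ell_i-\bar\ell)-\frac{\tau}{2s}\|w\|^2 .$$

Since $\tau\le s$, this function is $K\Lambda^2\sqrt\tau$-Lipschitz on the wells. We may therefore take $\tau_j=L^{-15}nr_j$, and the sum in (6) is at most $4L^{16}J$.

Finally, the exceptional event adds at most $2$ to $\mathbb E\,\mathrm{Flip}$. ∎

**Remark 2.** The degree of the polynomial is very large and has not been optimized. The theorem determines the power of $n$, but gives no useful numerical bound at practical sample sizes.

## 5 LOWER BOUNDS

We now show that random order, the freedom to choose a local minimum, and noise are each needed for a polylogarithmic bound. Throughout, $C,C^*>0$ are arbitrary fixed constants and $n$ is large.

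The objective $F_t$ is convex along every ray from the origin. Hence every local minimizer has $F_t(\theta)\le F_t(0)=O(n)$, and so

$$\|w\|=O(\sqrt n).\tag{7}$$

### 5.1 Smooth Streams

Let $d=1$ and fix a small $a\in(0,1/8)$. We use the following distributions.

- Positive samples have density proportional to $2$ on $[0,2]$ and to $e^{-x^2/2}$ elsewhere. Let $p$ be its value on $[0,2]$.
- Negative samples have the mirror-image density.
- Unlabeled samples follow an equal mixture of two densities. One is uniform on $[-a,a]$. The other is proportional to $1$ on $[-2,2]$ and to $e^{-x^2/2}$ elsewhere.

All three satisfy the density condition of Definition 2 for a constant $\varphi$.

Write $f(x)=(x-s)/\rho$ on the region $\mathcal N=\{|s|<1/4,\ |\rho-1|<1/4\}$. There the expected labeled losses are $C\psi(\rho\pm s)/\rho$, where

$$\psi(z)=\mathbb E_+(z-x)_+=\tfrac p2(z^2+1)+z\Pr\nolimits_+(x<0)\qquad(0\le z\le2).$$

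For the uniform component, $\mathbb E|x-s|=(a^2+Q(s))/(2a)$, where $Q(s)=s^2-(|s|-a)_+^2$. The other component contributes a constant multiple of $\rho$ to the unlabeled loss.

For $\lambda\in\{1,2\}$, put $\nu=4\lambda aCp/C^*$. Let $R$ be the sum of the three expected losses with weights $1,1,\nu$. On $\mathcal N$,

$$R=A(\rho)+\frac{Cp}{\rho}\big(s^2-\lambda Q(s)\big),\tag{8}$$

where $A(\rho)=Cp(\rho+1/\rho)+\text{const}+O(a)$, with the error bounded in the $C^2$ norm.

The labeled part of $R$ is convex in $\theta$ and has the unique minimizer $(w,b)=(1,0)$. Outside $\mathcal N$, its slope toward that point is at most $-c_0$, where $c_0>0$ does not depend on $a$. The unlabeled part is $O(a)$-Lipschitz. We take $a$ small enough that

$$\text{outside }\mathcal N,\ R\text{ has slope at most }-c_0/2\text{ toward }(1,0).\tag{9}$$

Let $E_t$ be the Lipschitz constant of $F_t-\mathbb EF_t$. The gradient of this function is a bounded combination of $O(1)$ centered sums $\sum_i\tilde x_i\mathbf 1[y_i=y,\ x_i\le z]$. Symmetrize, sort the samples, and apply the inequalities of Doob and Khintchine. This gives

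$$(\mathbb E\,E_t^q)^{1/q}=O(q\sqrt n)\qquad(q\ge2),\tag{10}$$

both for fixed types and for i.i.d. types.

**Theorem 6.** *There is a smooth stream with $d=1$ on which every choice of local minimizers has $\mathbb E\,\mathrm{Flip}=\Omega(\sqrt n)$.*

*Proof.* Take $\lambda=1$, so that (8) is constant in $s$ on $[-a,a]$. Arrange the types so that, at successive checkpoints, the numbers of positive, negative and unlabeled samples are

$$(M+\Delta,\ M-\Delta,\ \lfloor\nu M\rfloor).$$

Here $\Delta$ alternates between $\pm\lceil K_1\sqrt n\rceil$. The number $M$ starts at $\lfloor n/(2+\nu)\rfloor$ and grows by $2|\Delta|$ per checkpoint. There are $\Omega(\sqrt n)$ checkpoints in $[n,2n]$.

By (10), at each checkpoint $E_t\le K\sqrt n$ with probability at least $0.9$, where $K$ does not depend on $K_1$. On this event, (7) and (9) place every local minimizer in $\mathcal N$.

In $\mathcal N$, the imbalance adds $2C\Delta s\,\psi'(\rho)/\rho$ to the expected objective. For $\Delta>0$, we therefore have $\partial_s\mathbb EF_t\ge2Cp\Delta-O(1)$ wherever $s\ge-a$. For large $K_1$ this exceeds the noise, so every local minimizer has $s\le-a$. Symmetrically, every local minimizer has $s\ge a$ when $\Delta<0$.

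With high probability, $\Omega(n)$ of the initial unlabeled samples lie in $(-a,a)$. With probability at least $0.8$, all of them flip between two given consecutive checkpoints. The expected total is $\Omega(n^{3/2})$. ∎

The next result realizes the tied-minimizer mechanism of [13] within S³VM.

**Theorem 7.** *There is an i.i.d. stream with $d=1$, covered by Theorem 5, on which every choice of global minimizers has $\mathbb E\,\mathrm{Flip}=\Omega(\sqrt n/\log^2n)$.*

*Proof.* Take $\lambda=2$ and draw the types in proportions $1:1:\nu$. The function $s^2-2Q(s)$ has two nondegenerate minima, at $s=\pm2a$. For small $a$, (8) and (9) show that $R$ has exactly two global minimizers $\theta_\pm$, with these thresholds and a common $\rho$. They also give $R-\min R\ge c\min(D,D^2)$, where $D$ is the distance to $\{\theta_+,\theta_-\}$.

By (10), $\max_tE_t=O(\sqrt n\log n)$ with probability $1-n^{-2}$. On this event, if $\theta_\pm$ is the one nearer to $\theta$,

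$$F_t(\theta)\ge F_t(\theta_\pm)+cn\min(D,D^2)-O(\sqrt n\log n)\,D.$$

So a global minimizer has $D=o(1)$ and value at least $F_t(\theta_\pm)-H$, where $H=K\ln^2n$. Put $W_t=F_t(\theta_+)-F_t(\theta_-)$. Global minimizers are near $\theta_-$ when $W_t>H$, and near $\theta_+$ when $W_t<-H$.

The process $W_t$ is a centered, nondegenerate random walk. Its steps are bounded because $\theta_\pm$ have the same $w$. Let $\chi_t\in\{\pm1\}$ be its sign at the last time in $[n,t]$ at which $|W|>H$. If there is no such time, use the sign of $W_n$. Then $\chi_tW_t\ge|W_t|-2H$, and

$$\chi_{t+1}W_{t+1}-\chi_tW_t=\chi_t(W_{t+1}-W_t)+(\chi_{t+1}-\chi_t)W_{t+1}.$$

The first term has mean zero. The second is $O(H)$ when $\chi$ switches and zero otherwise. The central limit theorem gives $\mathbb E|W_{2n}|-\mathbb E|W_n|=\Omega(\sqrt n)$. Summing over $t$ shows that $\chi$ switches $\Omega(\sqrt n/H)$ times in expectation. Each switch after the first forces a flip of the $\Omega(n)$ unlabeled samples in $(-a,a)$. ∎

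### 5.2 Arbitrary Points in Random Order

**Theorem 8.** *There is a multiset of $2n$ samples in $\mathbb R^4$ such that, with probability $1-o(1)$ over their order, every choice of local minimizers has $\mathrm{Flip}=\Omega(n)$.*

*Proof.* We make the pseudo-labels record a parity. Let $\zeta=n^{-3}$, and let $P\subset\mathbb R^3$ be the convex hull of the points

$$p_l=(0,-1,0)+\zeta\,\big(2l,\,-l^2,\,(-1)^l\big),\qquad l\in\mathbb Z,\quad|l|\le n^{2/3}.$$

For integers $l\ne S$ in this range,

$$\langle Se_1-p_S,\ p_l-p_S\rangle=-\zeta(l-S)^2+O(\zeta^2n^{8/3})<0.$$

Thus $p_S$ is the projection of $Se_1$ onto $P$. By Euler's formula, $P$ has $O(n^{2/3})$ facets.

Write $w=(w_0,v)\in\mathbb R\times\mathbb R^3$. Fix a small constant $\varepsilon$. Choose a sufficiently small $h\in(0,1/n]$, and then $h'>0$ with $2nC^*h'<Ch\zeta$. The samples are as follows.

- **Anchors.** At $(1,\mathbf 0)$ place $2A$ positive and $A$ negative samples. At $(-1,\mathbf 0)$ place $2A$ negative and $A$ positive samples.
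- **Pushers.** At each of $(0,\pm he_1)$ place $\lfloor\varepsilon n\rfloor$ positive samples.
- **Walls.** For each facet $\langle u,v\rangle\le\beta$ of $ChP$, with $\|u\|=1$, place $\lceil n^{1/4}\rceil$ positive samples at $(1+\beta,-u)$. These number $o(n)$.
- **Probes.** At $(0,h'e_3)$ place $\varepsilon n+O(1)$ unlabeled samples.

Choose $A\ge n/4$ and the number of probes so that the total is $2n$. Let $S_t$ be the signed count of pushers seen by time $t$. With probability $1-o(1)$, the following hold for all $t\ge n$: every facet is represented, $|S_t|\le n^{2/3}$, and all anchor, pusher and probe counts are within $o(n)$ of their means.

Use the coordinates $z_\pm=b\pm w_0$ and $v$. The anchor loss decreases toward $z_+=1$, and toward $z_-=-1$, at rate at least $Cn/9$. The other losses are $O(\varepsilon n)$-Lipschitz in these coordinates. Together with (7), this forces $w_0=1$ and $b=0$ at every local minimizer.

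By (7), the pusher losses are linear near such a point. So $v$ locally minimizes

$$\tfrac12\|v-ChS_te_1\|^2+C\sum_{\text{walls seen}}(\langle u,v\rangle-\beta)_+\tag{11}$$

plus the probe loss, which is $2nC^*h'$-Lipschitz.

The KKT multipliers for projecting $ChS_te_1$ onto $ChP$ scale linearly with $h$. For small $h$ they are at most $C$, for all the finitely many values of $S_t$. The minimizer of (11) is then $Ch\,p_{S_t}$. Since (11) is $1$-strongly convex, $v$ is within $2nC^*h'<Ch\zeta$ of that point.

Every probe therefore has pseudo-label $\operatorname{sgn}v_3=(-1)^{S_t}$. Each of the $\Omega(n)$ pushers arriving after time $n$ flips $\Omega(n)$ probes. ∎

## 6 CONCLUSION

Up to factors polynomial in $d$ and $\log n$, an incremental linear S³VM can be forced to change $n$ pseudo-labels per insertion on arbitrary data and $\sqrt n$ on noisy data. On noisy data in random order, a polylogarithmic number suffices in every fixed dimension. This last bound is impossible for global minimizers, which gives a reason to accept local minima even when computation is free.

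Our upper bounds assume the linear kernel, a fixed noise level and a fixed positive fraction of each sample type. We have not shown that IL-S³VM itself, or any other efficient algorithm, attains them. That question and the extension to nonlinear kernels remain open.
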